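# SGD with Momentum under Arbitrary Learning Rate Schedules: A Sharp Threshold from a Moment Lyapunov Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent with momentum (SGDM) on nonconvex losses under arbitrary learning-rate and batch-size schedules. The bound of Kondo and Iiduka requires the learning rate to grow by a factor less than $1/\beta^2$ per step, where $\beta$ is the momentum coefficient. It also has a variance floor and an extra factor $1/(1-\beta)$. We identify an explicit threshold $\Lambda_\beta$ such that every schedule with peak below $\Lambda_\beta/L$ satisfies an SGD-type bound, with no growth condition, no variance floor and no such factor. For losses satisfying the descent inequality, the threshold is exact for every $\beta$. For losses with Lipschitz gradient, it is asymptotically exact as $\beta\to1$, where $\Lambda_\beta\approx3.045(1-\beta)$. We also remove the variance floor throughout the earlier learning-rate range. The union of the two ranges is optimal, up to an absolute constant, for every momentum coefficient and every growth factor.

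## 1 Introduction

Heavy-ball momentum (Polyak, 1964) is a standard addition to stochastic gradient descent (SGD). The normalized stochastic heavy-ball method (NSHB) is

$$
m_t=\beta m_{t-1}+(1-\beta)\nabla f_{B_t}(\theta_t),\qquad \theta_{t+1}=\theta_t-\lambda_tm_t,\qquad m_{-1}=0, \tag{1}
$$

where $\lambda_t$ is the learning rate and $B_t$ is a mini-batch of size $b_t$. Practical schedules include warmup, stepwise increases and warm restarts (Loshchilov and Hutter, 2017). All of these can raise the learning rate by a large factor in one step.

The closest result to ours is Theorem 1 of Kondo and Iiduka (2026). Assume that

$$
\lambda_{t+1}\le c\lambda_t \tag{2}
$$

with $1\le c<1/\beta^2$, and that $L\lambda_{\max}<(1-c\beta^2)/(1-\beta)$. For an $L$-smooth loss and gradient variance at most $\sigma^2$, they prove

$$
\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2(f(\theta_0)-f^\star)}{(1-\beta)\sum_t\lambda_t}+\sigma^2\frac{\sum_t\lambda_t/b_t}{\sum_t\lambda_t}. \tag{3}
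$$

They point out two limitations. Condition (2) allows only about 2% growth per step at $\beta=0.99$. For a constant batch size $b$, the last term is $\sigma^2/b$ however small the learning rates are.

Other analyses also restrict the schedule. Liu et al. (2020) obtain an SGD-type bound for a constant learning rate of order $(1-\beta)/L$, and for multistage schedules in which the momentum changes with the learning rate. Barakat and Bianchi (2019) and Defazio (2020) bound the ratio of consecutive step sizes. Wang and Johansson (2021) allow increases between stages, assuming bounded expected losses and bounded second moments of the stochastic gradients. Recent nonconvex results treat more general methods with constant parameters (Wang and Yurtsever, 2026) or heavy-tailed noise (Liu, 2026; Yamada et al., 2026). On the negative side, Banman et al. (2022) show that time-varying data can make SGDM diverge through parametric resonance. We know of no earlier determination of the largest peak learning rate that is safe for all schedules.

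**Our contributions are the following.**

- We remove condition (2). Below an explicit threshold $\Lambda_\beta/L$, every schedule satisfies an SGD-type bound whose constant is uniform in $\beta$ (Theorem 1(i)).
- In the range of (3), we give a bound that is never larger than (3) and has no variance floor (Theorem 1(ii)).
- We show that $\Lambda_\beta$ is exact under the descent inequality and asymptotically exact under Lipschitz gradients (Theorem 2(a), (c)).
- For every pair $(\beta,c)$, we determine the largest safe peak learning rate up to an absolute constant (Theorem 2(b)).

## 2 Preliminaries

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Throughout, $\beta\in(0,1)$ and $\varepsilon:=1-\beta$. Sums over $t$ without limits run from $0$ to $T-1$. The value $c=\infty$ means that (2) is not imposed.

### 2.1 Empirical Risk Minimization

We seek a stationary point of $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$.

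**Assumption 1.**

(A1) $f$ is differentiable, $f^\star:=\inf f>-\infty$, and there is $L>0$ such that, for all $\theta,\theta'$,
$$f(\theta')\le f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2.$$

(A2) At every $\theta$, a sampled gradient has mean $\nabla f(\theta)$ and variance at most $\sigma^2$.

(A3) $\nabla f_{B_t}$ averages $b_t$ samples, drawn with replacement, independently of each other and of the past.

The descent inequality in (A1), also called upper smoothness, follows from an $L$-Lipschitz gradient. It is the only smoothness property used in the proof of (3). Put $\Delta:=f(\theta_0)-f^\star$.

### 2.2 Mini-batch NSHB and SHB

The initial point, the batch sizes and the learning rates $\lambda_t\in[0,\lambda_{\max}]$ are deterministic. For a horizon $T$, define

$$
D_t:=\sum_{j=t}^{T-1}\beta^{j-t}\lambda_j,\qquad\bar\lambda_t:=\varepsilon D_t .
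$$

Unrolling (1) gives $\theta_T=\theta_0-\sum_t\bar\lambda_t\nabla f_{B_t}(\theta_t)$. Thus $\bar\lambda_t$ is the total weight given to the $t$-th mini-batch.

The unnormalized method (SHB) omits the factor $1-\beta$ in (1). With learning rates $\alpha_t$, it has the same iterates as NSHB with $\lambda_t=\alpha_t/\varepsilon$. All our results transfer by this substitution.

## 3 Convergence Analysis of Mini-batch SGDM

### 3.1 A Moment Lyapunov Function

Let $g_t=\nabla f(\theta_t)$, and set

$$
G_t=\mathbb E\|g_t\|^2,\qquad R_t=\mathbb E\|m_t\|^2,\qquad P_t=\mathbb E\langle g_t,m_t\rangle .
$$

The ratio $P_t/R_t$ measures how well the momentum agrees with the gradient. We use

$$
\mathcal L_t=\mathbb Ef(\theta_t)+R_t\,\Phi_t(P_t/R_t), \tag{4}
$$

where $\Phi_t$ is nonnegative, nonincreasing and zero on $[1,\infty)$. Products of this form are read as zero when $R_t=0$. Momentum that agrees with the gradient contributes nothing to (4), so it need not be paid for when the learning rate jumps.

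| Work | Lyapunov function | Learning rates (fixed $\beta$) |
|---|---|---|
| Liu et al. (2020) | loss at a virtual iterate, plus past squared steps | constant |
| Kondo and Iiduka (2026) | loss plus a multiple of the squared momentum | (2) with $c<1/\beta^2$ |
| This paper | (4) | arbitrary below $\Lambda_\beta/L$ |

We build $\Phi_t$ from the largest possible future increase of the loss. This follows the idea of available storage (Willems, 1972), and the construction of Lyapunov functions from the most destabilizing switching law for planar systems (Holcman and Margaliot, 2003). The new step is a reduction of the stochastic nonconvex problem, in any dimension, to a scalar problem with the same threshold.

### 3.2 The Learning-Rate Threshold

For $\lambda\in(0,2)$, let $\rho\in(0,1)$ solve $\beta(\rho+1/\rho)=2-\varepsilon\lambda$. Starting from $u_{-1}=u_0=1$, define

$$
u_{t+1}=\max\{(1+\beta-\varepsilon\lambda)u_t-\beta u_{t-1},\ \rho u_t\},\qquad
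J(\lambda)=\sum_{t\ge0}u_t\Big(\beta u_{t-1}-\big(1-\tfrac{\varepsilon\lambda}2\big)u_t\Big). \tag{5}
$$

**Proposition 1.** *The function $J$ is continuous and strictly increasing, and has a unique zero $\Lambda_\beta\in(\varepsilon/4,2)$. Moreover,*

$$
\Lambda_\beta=\frac{4-5\beta}{2(1-\beta)}\quad\text{for }\beta\le\tfrac35,\qquad\lim_{\beta\to1}\frac{\Lambda_\beta}{1-\beta}=U_\star ,
$$

*where $U_\star\approx3.045$ is the unique solution of*

$$
\log U=\tau_U:=\frac{2\big(\pi-\arctan\sqrt{4U-1}\big)}{\sqrt{4U-1}} .
$$

The proof is in Appendix A.1. Evaluating (5) gives $\Lambda_{0.9}\approx0.315$.

### 3.3 General Convergence Bound

Let $\Gamma_{\beta,c}:=(1-c\beta^2)^+/(1-\beta)$, the upper limit on $L\lambda_{\max}$ in (3).

**Theorem 1 (General convergence bound).** *Suppose that Assumption 1 holds and $\sum_t\lambda_t>0$.*

*(i) (Arbitrary schedules.) If $L\lambda_{\max}\le\vartheta\Lambda_\beta$ with $\vartheta\in(0,1)$, then*

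$$
\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le C_\vartheta\,\frac{\Delta+L\sigma^2\sum_t\bar\lambda_t^2/b_t}{\sum_t\lambda_t}, \tag{6}
$$

*where $C_\vartheta$ depends only on $\vartheta$. If $L\lambda_{\max}\le(1-\beta)/4$, the constant can be taken to be $5/2$.*

*(ii) (Slowly growing schedules.) Suppose that (2) holds with $c\ge1$ and that $H:=\Gamma_{\beta,c}-L\lambda_{\max}>0$. Put*

$$
\lambda_t^*=\max_{t\le j<T}\lambda_j,\qquad w_t=\frac{2L\lambda_t^*}{2L\lambda_t^*+\varepsilon H}<1 .
$$

*Then*

$$
\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\Delta+\varepsilon\sigma^2\sum_tw_t\lambda_t/b_t}{\sum_t\big[\varepsilon w_t+2(1-w_t)(1-\beta^{t+1})\big]\lambda_t}. \tag{7}
$$

**Remark 1 (Comparison with (3)).** Each bracket in (7) is at least $\varepsilon$, so (7) implies (3). For $\beta\le1/2$, Proposition 1 gives $\Lambda_\beta\ge1+\beta\ge\Gamma_{\beta,c}$. Part (i) then covers the whole range of (3) without any growth condition. For $\beta=0.9$, the range in (i) is the larger one once $c\ge1.2$, and the range of (3) is empty once $c\ge1.235$.

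**Proof sketch of Theorem 1.** The full proof is in Appendices A.2–A.5.

The descent inequality and Cauchy–Schwarz constrain the evolution of $(R_t,P_t)$ by a scalar recursion. We maximize the future increase of the loss subject to this recursion, at the constant learning rate $\Lambda_\beta/L$. The resulting value function is concave, but becomes convex after adding a square. Convexity reduces every intermediate learning rate to the two endpoints $0$ and $\Lambda_\beta/L$, so a single function handles all schedules. We then modify it so that the noise at step $t$ costs only $O(L\bar\lambda_t^2\sigma^2/b_t)$.

Part (ii) combines the identity behind (3) with a summation by parts, using weights $w_t$ and $1-w_t$.

### 3.4 Constant Batch-size Schedulers

**Corollary 1.** *Let $b_t=b$. Under Theorem 1(i),*

$$
\min_{t<T}G_t\le C_\vartheta\frac{\Delta+(L\sigma^2/b)\sum_t\lambda_t^2}{\sum_t\lambda_t}.
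$$

*Under Theorem 1(ii), with nonincreasing learning rates,*

$$
\min_{t<T}G_t\le\frac{2\Delta+\frac{2L\sigma^2}{Hb}\sum_t\lambda_t^2}{\varepsilon\sum_t\lambda_t}.
$$

*Proof.* Jensen's inequality gives $\bar\lambda_t^2\le\varepsilon\sum_{j=t}^{T-1}\beta^{j-t}\lambda_j^2$, so $\sum_t\bar\lambda_t^2\le\sum_t\lambda_t^2$. For the second bound, use $\varepsilon w_t\le2L\lambda_t/H$. ∎

For $\lambda_t=\lambda_{\max}/\sqrt{t+1}$, both bounds are $O(\log T/\sqrt T)$, whereas (3) tends to $\sigma^2/b$.

### 3.5 Increasing Batch-size Schedulers

Substituting $\bar\lambda_t\le\lambda_{\max}$ in (6) gives the following.

**Corollary 2.** *Under Theorem 1(i), if $\sum_{t\ge0}1/b_t<\infty$, then $\min_{t<T}G_t=O(1/\sum_{t<T}\lambda_t)$.*

The rate is $O(1/T)$ whenever the average learning rate is bounded away from zero. This allows warmup from zero, warm restarts and stepwise increases by any factor, provided that the peak stays below $\Lambda_\beta/L$.

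### 3.6 Optimality of the Learning-Rate Range

Call $\Lambda$ *safe* for a class of losses if (1), run with exact gradients, satisfies $\inf_t\|\nabla f(\theta_t)\|=0$ for every loss in the class, every initial point, and every schedule with (2), $L\lambda_t\le\Lambda$ and $\sum_{t\ge0}\lambda_t=\infty$.

Let $\Lambda^{\rm up}(\beta,c)$ be the supremum of the safe values for (A1). Let $\Lambda^{\rm Lip}(\beta,c)$ be the supremum for losses that are bounded below and have an $L$-Lipschitz gradient.

**Theorem 2 (Sharpness).**

*(a) $\Lambda^{\rm up}(\beta,\infty)=\Lambda_\beta$ for every $\beta\in(0,1)$.*

*(b) There is an absolute constant $C_0$ such that, for all $\beta\in(0,1)$ and $c\in[1,\infty]$,*

$$
\max\{\Lambda_\beta,\Gamma_{\beta,c}\}\le\Lambda^{\rm up}(\beta,c)\le\Lambda^{\rm Lip}(\beta,c)\le C_0\max\{\Lambda_\beta,\Gamma_{\beta,c}\}.
$$

*(c) For each fixed $c\in(1,\infty]$, $\Lambda^{\rm Lip}(\beta,c)/(1-\beta)\to U_\star$ as $\beta\to1$.*

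The proof is in Appendix A.6. All the counterexamples have positive periodic schedules and no noise, so no batch-size schedule can repair them.

## 4 Discussion

### 4.1 Why Fast Growth Lowers the Safe Learning Rate

The worst schedule alternates between two phases. While the learning rate is very small, the iterate hardly moves and the momentum approaches the gradient. The learning rate then jumps to its peak, and the stored momentum carries the iterate across a valley. The sign of $J$ decides whether the iterate can finish higher than it started.

Theorem 2(b) also explains the number $1/\beta^2$ in (2). Convergence is still guaranteed beyond it, but the safe peak is then of order $(1-\beta)/L$, compared with $1/L$ for nonincreasing schedules.

### 4.2 Limitations

Our proof gives $C_\vartheta=O((1-\vartheta)^{-13})$ with a large absolute factor, which we have not optimized. Exactness at fixed $\beta$ is proved under (A1) with $c=\infty$. For Lipschitz gradients or finite $c$, the threshold is determined up to a constant, and exactly in the limit of Theorem 2(c). Learning rates that depend on the sampled gradients are not covered.

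## 5 Conclusion

SGDM needs no condition on the growth of its learning rate when the peak is below $\Lambda_\beta/L$. In that range it satisfies an SGD-type bound uniformly in $\beta$, and under the descent inequality the range cannot be enlarged. Together with the improved bound for slowly growing schedules, this gives the order of the largest safe learning rate for every momentum coefficient and growth factor.

## References

- K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe and M. White (2022). Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992.
- A. Barakat and P. Bianchi (2019). Convergence analysis of a momentum algorithm with adaptive step size for non convex optimization. arXiv:1911.07596.
- A. Defazio (2020). Momentum via primal averaging: Theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406.
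- E. Ghadimi, H. R. Feyzmahdavian and M. Johansson (2015). Global convergence of the heavy-ball method for convex optimization. *European Control Conference*.
- D. Holcman and M. Margaliot (2003). Stability analysis of second-order switched homogeneous systems. *SIAM J. Control Optim.* 41(5), 1609–1625.
- Y. Kondo and H. Iiduka (2026). Accelerating SGDM via learning rate and batch size schedules: A Lyapunov-based analysis. *TMLR*; arXiv:2508.03105.
- Y. Liu, Y. Gao and W. Yin (2020). An improved analysis of stochastic gradient descent with momentum. *NeurIPS*.
- Z. Liu (2026). In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520.
- I. Loshchilov and F. Hutter (2017). SGDR: Stochastic gradient descent with warm restarts. *ICLR*.
- B. T. Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4(5), 1–17.
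- X. Wang and M. Johansson (2021). Bandwidth-based step-sizes for non-convex stochastic optimization. arXiv:2106.02888.
- Z. Wang and A. Yurtsever (2026). Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444.
- J. C. Willems (1972). Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.* 45, 321–351.
- R. Yamada, N. Sato and H. Iiduka (2026). Vanilla SGD with momentum survives heavy-tailed noise: Convergence analysis without gradient clipping or normalization. arXiv:2607.08104.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For a real sequence $(r_t)$, put $p_t=(r_t-\beta r_{t-1})/\varepsilon$. Consider the constraint

$$
p_{t+1}\ge p_t-\lambda r_t,\quad\text{equivalently}\quad r_{t+1}\ge(1+\beta-\varepsilon\lambda)r_t-\beta r_{t-1}. \tag{8}
$$

Expanding, and using the definition of $\rho$, gives

$$
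\begin{aligned}
\frac\varepsilon\lambda\Big(\frac{\lambda^2r_t^2}2-\lambda r_tp_t\Big)
&=r_t\Big(\beta r_{t-1}-\big(1-\tfrac{\varepsilon\lambda}2\big)r_t\Big)\\
&=\frac{\beta\rho}2(r_{t-1}^2-r_t^2)-\frac\beta{2\rho}(r_t-\rho r_{t-1})^2 .
\end{aligned}\tag{9}
$$

**Variational form.** We claim that $u$ maximizes the sum of (9) over $t\ge0$, among square-summable sequences with $r_{-1}=r_0=1$ that satisfy (8) for all $t\ge0$.

By induction, $0<u_{t+1}\le\max\{1-\varepsilon\lambda,\rho\}u_t$ for $t\ge0$. Hence $u$ is feasible, and the series for $J$ converges locally uniformly in $\lambda$. In particular, $J$ is continuous.

Once the maximum in (5) selects $\rho u_t$, it does so forever, because

$$1+\beta-\varepsilon\lambda-\beta/\rho=\beta\rho-\varepsilon<\rho .$$

Until then, induction in (8) gives $r_t/r_{t-1}\ge u_t/u_{t-1}\ge\rho$ and $r_t\ge u_t$ for every feasible $r$. Thus $r_t-\rho r_{t-1}\ge u_t-\rho u_{t-1}\ge0$. Afterwards $u_t-\rho u_{t-1}=0$. So $u$ minimizes every square in the last term of (9), and the other term telescopes. This proves the claim.

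**The zero.** A positive sequence that is feasible for $\lambda$ remains feasible for larger $\lambda$, and its objective strictly increases. Hence $J$ is strictly increasing.

Take $u$ for $\lambda=1$. As $\lambda\to2$, its objective tends to $\beta\sum_{t\ge0} u_t(u_{t-1}-u_t)>0$. So $J>0$ near $2$.

Now take $\lambda=\varepsilon/4$ and $r=u$. If $p_t/u_t\ge1/2$, then $q:=p_{t+1}/u_t\ge(1+\beta)/4\ge\beta/(1+\beta)$. Therefore $p_{t+1}/u_{t+1}=q/(\beta+\varepsilon q)\ge1/2$. Since $p_0/u_0=1$, every term (9) is negative, and $J(\varepsilon/4)<0$.

**Closed form.** If $\beta\le3/5$ and $\varepsilon\lambda=2-5\beta/2$, then $\rho=1/2$ and $1-\varepsilon\lambda\le1/2$. So $u_t=2^{-t}$ for $t\ge0$, and (9) gives $J=\frac\beta{2\rho}(\rho^2-(1-\rho)^2)=0$.

**Limit.** Fix $U>1/4$, and let $\lambda=U\varepsilon$ with $\varepsilon\to0$. Let $(\hat p_t,\hat r_t)$ solve (8) with equality, starting from $(1,1)$. Its one-step matrix is $I+\varepsilon A+O(\varepsilon^2)$, where $A$ is the matrix of the system

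$$
\dot p=-Ur,\qquad\dot r=p-r,\qquad p(0)=r(0)=1. \tag{10}
$$

On the time scale $s=t\varepsilon$, it therefore converges locally uniformly to the solution of (10). With $\omega=\sqrt{U-1/4}$,

$$r(s)=e^{-s/2}\Big(\cos\omega s+\frac{\sin\omega s}{2\omega}\Big).$$

The first zero of $r$ is $\tau_U$, and $p(\tau_U)=\dot r(\tau_U)=-\sqrt Ue^{-\tau_U/2}$.

Let $k$ be the first index with $\hat r_{k+1}<\rho\hat r_k$. Since $r$ changes sign at $\tau_U$, we have $\limsup k\varepsilon\le\tau_U$. Since $1-\rho\sim\sqrt{2\varepsilon}$,

$$0<\hat r_k<\frac{\hat r_k-\hat r_{k+1}}{1-\rho}=O(\sqrt\varepsilon).$$

Hence $k\varepsilon\to\tau_U$. The terms of $J$ with $t\le k$ equal $(\hat p_{t+1}^2-\hat p_t^2)/(2U)$, and the others telescope by (9). Thus

$$
J(U\varepsilon)=\frac{\hat p_{k+1}^2-1}{2U}+\frac{\beta\rho}2\hat r_k^2\longrightarrow\frac{Ue^{-\tau_U}-1}{2U}.
$$

As $\tau_U$ is decreasing in $U$, this limit changes sign exactly once, at $U_\star$. ∎

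Since $\Lambda_\beta<2$, it follows that

$$\bar U:=\sup_{\beta\in(0,1)}\Lambda_\beta/(1-\beta)$$

is a finite absolute constant. The closed form shows that $\bar U\ge2$.

### A.2 Reduction to Second Moments

Assumption (A1) implies $\|\nabla f\|^2\le2L(f-f^\star)$, and that $f$ grows at most quadratically. All the moments below are therefore finite. Let $s_t=\mathbb E\|\nabla f_{B_t}(\theta_t)-g_t\|^2\le\sigma^2/b_t$.

Applying (A1) once gives the first inequality below. Adding its two versions for the pair $\theta_t,\theta_{t+1}$ gives the second, which is trivial when $\lambda_t=0$:

$$
\mathbb Ef(\theta_{t+1})-\mathbb Ef(\theta_t)\le-\lambda_tP_t+\tfrac L2\lambda_t^2R_t,\qquad
\mathbb E\langle g_{t+1},m_t\rangle\ge P_t-L\lambda_tR_t. \tag{11}
$$

Consequently $P_0=\varepsilon G_0$, and $P_t\ge\varepsilon G_t+\beta P_{t-1}-\beta L\lambda_{t-1}R_{t-1}$ for $t\ge1$. Given weights $\mu_t\ge0$, multiply by $D_t^\mu:=\sum_{j=t}^{T-1}\beta^{j-t}\mu_j$ and sum:

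$$
\sum_t\mu_tP_t\ge\varepsilon\sum_tD_t^\mu G_t-\beta L\sum_tD_{t+1}^\mu\lambda_tR_t. \tag{12}
$$

This summation by parts plays the role of the virtual iterate in Ghadimi et al. (2015) and Liu et al. (2020).

For $\chi:\mathbb R\to\mathbb R$, define

$$
(\mathcal T\chi)(q)=\sup\{r^2\chi(p/r):\ p\ge q,\ r=\beta+\varepsilon p>0\}.
$$

The function $\mathcal T\chi$ is nonincreasing. The operator $\mathcal T$ is monotone and subadditive. We say that a Lipschitz function $\chi$ has *sensitivity at most $M$* if $\chi(y)-y\chi'(y)\le M$ almost everywhere. In that case $R\mapsto R\chi(P/R)$ has slope at most $M$ on $R>0$, for every $P$.

**Lemma 1.** *Let $\chi\ge0$ be Lipschitz, nonincreasing and zero on $[1,\infty)$, with sensitivity at most $M$. Then, for $t\ge-1$,*

$$
R_{t+1}\chi(P_{t+1}/R_{t+1})\le R_t\,(\mathcal T\chi)(P_t/R_t-L\lambda_t)+M\varepsilon^2s_{t+1}.
$$

*The first term on the right is zero if $R_t=0$, and in particular if $t=-1$.*

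*Proof.* Let $\bar m=\beta m_t+\varepsilon g_{t+1}$ and $\bar R=\mathbb E\|\bar m\|^2$. Unbiasedness gives $R_{t+1}=\bar R+\varepsilon^2s_{t+1}$ and $P_{t+1}=\mathbb E\langle g_{t+1},\bar m\rangle$. By the sensitivity bound, it suffices to bound $\bar R\chi(P_{t+1}/\bar R)$ by the first term on the right.

If $\bar R=0$, then $P_{t+1}=0$ and this quantity is zero. If $R_t=0<\bar R$, it is also zero, because $P_{t+1}/\bar R=1/\varepsilon>1$.

Otherwise, put $r=\sqrt{\bar R/R_t}$ and $p=(r-\beta)/\varepsilon$. Cauchy–Schwarz and (11) give

$$
rR_t\ge\mathbb E\langle\bar m,m_t\rangle\ge\beta R_t+\varepsilon(P_t-L\lambda_tR_t),
$$

so $p\ge P_t/R_t-L\lambda_t$. Also,

$$\varepsilon P_{t+1}=\bar R-\beta\,\mathbb E\langle m_t,\bar m\rangle\ge R_t\,r(r-\beta),$$

so $P_{t+1}/\bar R\ge p/r$. Therefore $\bar R\chi(P_{t+1}/\bar R)\le R_t\,r^2\chi(p/r)$. ∎

### A.3 Construction of the Lyapunov Function

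Write $\Lambda=\Lambda_\beta$. Define

$$
\psi(q)=\sup\sum_{t\ge1}\Big(\frac{\Lambda^2r_t^2}2-\Lambda r_tp_t\Big),\qquad\phi(y)=\frac{\Lambda^2}2-\Lambda y+\psi(y-\Lambda).
$$

The supremum is over square-summable real sequences with $r_0=1$ and $p_1\ge q$ that satisfy (8), with $\lambda=\Lambda$, for all $t\ge1$. Appendix A.1 shows that $\phi(1)=(\Lambda/\varepsilon)J(\Lambda)=0$.

**Lemma 2.** *The functions $\psi$ and $\phi$ are finite, concave and nonincreasing, and $\psi=\mathcal T\phi\le\bar U/2$. On $(-\infty,1]$:*

*(a) the slopes of $\phi$ lie in $[-2,-\Lambda]$;*

*(b) $\phi(y)\ge(1-y^2)/2$;*

*(c) for every $\lambda\in[0,\Lambda]$,*

$$
\frac{\lambda^2}2-\lambda y+\psi(y-\lambda)\le\phi(y)-\Big(1-\frac\lambda\Lambda\Big)\frac{\varepsilon(1-y)}4 .
$$

*Proof.* Introduce the slacks $e_1=p_1-q$ and $e_{t+1}=p_{t+1}-p_t+\Lambda r_t$. Since $0<\varepsilon\Lambda<2$, both roots of $z^2-(1+\beta-\varepsilon\Lambda)z+\beta$ lie in the open unit disc. For each $q$, feasible sequences therefore correspond bijectively to nonnegative square-summable sequences $e$.

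By (9), the objective is concave in $r$ and at most $\Lambda\beta\rho/(2\varepsilon)\le\bar U/2$. The constraints are jointly linear in $(r,q)$. Hence $\psi$ is finite, concave and nonincreasing, and so is $\phi$.

The objective can also be written as

$$
\frac12\sum_{t\ge1}\big[(p_{t+1}-e_{t+1})^2-p_t^2\big]=-\frac{q^2}2+\sum_{t\ge1}\Big(\frac{e_t^2}2-e_tp_t\Big).
$$

For fixed $e$, the last sum is affine in $q$. Consequently

$$\Psi(q):=\psi(q)+q^2/2\quad\text{is convex.}$$

For a fixed $r_1>0$, scaling shows that the best objective value is $r_1^2\phi(p_1/r_1)$. If $r_1\le0$, the objective is nonpositive by (9). In that case $p_1=1$ is also allowed, and it has value $\phi(1)=0$. Thus $\psi=\mathcal T\phi$.

If $p\ge1$, then $p/(\beta+\varepsilon p)\ge1$. It follows that $\psi(1)=0$. Also, $\phi(1)=0$ gives $\psi(1-\Lambda)=\Lambda-\Lambda^2/2$.

(a) By concavity, the slopes of $\psi$ to the left of $1-\Lambda$ lie in $[-(1-\Lambda/2),0]$. Subtract $\Lambda$ and use $\Lambda<2$.

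(b) We have $\Psi(1-\Lambda)=\Psi(1)=1/2$, so convexity gives $\Psi\ge1/2$ on $(-\infty,1-\Lambda]$. Now use $\phi(y)=\Psi(y-\Lambda)-y^2/2$.

(c) The left side equals $\Psi(y-\lambda)-y^2/2$. It is convex in $\lambda$ and equals $\phi(y)$ at $\lambda=\Lambda$. It therefore suffices to treat $\lambda=0$.

Let $y\le p\le1$ and $r=1-\varepsilon(1-p)>0$. Then $p\le r\le1$, so $\phi(p/r)\ge0$. Concavity and $\phi(0)\ge1/2$ give

$$
r^2\phi(p/r)\le r\phi(p/r)\le\phi(p)-(1-r)\phi(0)\le\phi(y)-\Lambda(p-y)-\frac{\varepsilon(1-p)}2 .
$$

As $\Lambda>\varepsilon/4$, this is at most $\phi(y)-\varepsilon(1-y)/4$. Values $p>1$ contribute no more than $p=1$. Taking the supremum proves the case $\lambda=0$. ∎

We next make the decrease strict. Fix $\delta\in(0,1)$ and set

$$
\eta=\frac{\delta^2}{64},\qquad\kappa=\frac{\delta\eta}{64\bar U},\qquad\phi_\eta=(\phi-\eta)^+,\qquad\Phi(y)=\phi_\eta(y)+\kappa y^- .
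$$

Let $y_0\in(0,1)$ solve $\phi(y_0)=\eta$. Lemma 2(a) and (b) give $\eta/2\le1-y_0\le2\eta$.

**Lemma 3.** *We have $\kappa(y_0-y)^+\le\Phi(y)\le3(y_0-y)^+$, and $\Phi$ has sensitivity at most $2+\bar U$. For all $y\in\mathbb R$ and $0\le\lambda\le(1-\delta)\Lambda$,*

$$
\tfrac{1-\delta}2\lambda^2-\lambda y+(\mathcal T\Phi)(y-\lambda)\le\Phi(y)-\kappa\lambda. \tag{13}
$$

*Proof.* The upper bound on $\Phi$ follows from Lemma 2(a). On $[0,y_0]$, concavity gives $\phi_\eta(y)\ge(\frac12-\eta)(y_0-y)$. For $y<0$, we have $\phi_\eta(y)\ge\frac12-\eta\ge\kappa y_0$. These two facts give the lower bound.

On $[0,y_0]$, the sensitivity is at most $2(y_0-y)+2y\le2$. For $y<0$, it is at most $\phi(y)+\Lambda y=\Lambda^2/2+\psi(y-\Lambda)\le2+\bar U$. For $y>y_0$, it is zero.

We first prove (13) with $\phi_\eta$ in place of $\Phi$ and $2\kappa$ in place of $\kappa$. The left side is nonincreasing in $y$, and the right side is constant for $y\ge y_0$. So assume $y\le y_0$. Since $r^2\ge2r-1=1-2\varepsilon(1-p)$,

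$$
(\mathcal T\phi_\eta)(q)\le\max\{0,\ \psi(q)-\eta+2\eta\varepsilon(1-q)\}.
$$

With the first entry of the maximum, the left side is at most

$$\lambda(1-\delta-y)\le\lambda(y_0-y)-\delta\lambda/2\le\phi_\eta(y)-2\kappa\lambda .$$

With the second entry, Lemma 2(c) bounds it by

$$
\begin{aligned}
&\phi_\eta(y)-\Big(\frac\delta4-2\eta\Big)\varepsilon(1-y)+2\eta\varepsilon\lambda-\frac\delta2\lambda^2\\
&\qquad\le\phi_\eta(y)-\frac{\delta\eta\varepsilon}{16}+\frac{2\eta^2\varepsilon^2}\delta
\le\phi_\eta(y)-\frac{\delta\eta\varepsilon}{32}\le\phi_\eta(y)-2\kappa\lambda .
\end{aligned}
$$

Here we used $1-y\ge\eta/2$ and $\lambda\le\bar U\varepsilon$.

Finally, let $\chi(y)=y^-$. Since $r<1$ when $p<0$, we have $(\mathcal T\chi)(y-\lambda)\le y^-+\lambda$. Subadditivity of $\mathcal T$ now gives (13). ∎

The last step reduces the sensitivity when the upcoming learning rates are small. Put

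$$
a=(1-y_0)^2,\qquad D_\star=y_0(1-y_0),\qquad K=3/D_\star,
$$

and, for $D\ge0$,

$$
\zeta(D)=\frac D{D+a},\qquad\ell_D(y)=KD\,(\zeta(D)-y)^+ .
$$

The functions in (4) are

$$\Phi_t=\min\{\Phi,\ell_{D_t}\}.$$

**Lemma 4.** *Suppose that $\lambda_{\max}\le(1-\delta)\Lambda$. Then $\Phi_t$ has sensitivity at most $MD_t^2$, where $M=(2+\bar U)K^2/\kappa^2+K/a$. For all $y$ and all $t<T$,*

$$
\tfrac{1-\delta}2\lambda_t^2-\lambda_ty+(\mathcal T\Phi_{t+1})(y-\lambda_t)\le\Phi_t(y)-\frac\kappa{\bar U}\lambda_tD_t. \tag{14}
$$

*Proof.* Note that $\zeta(D_\star)=y_0$, and that $\zeta'\ge1$ on $[0,D_\star]$.

The sensitivity of $\ell_D$ is at most $KD\zeta(D)\le KD^2/a$. If $KD_t\le\kappa$, then $D_t\le D_\star$ and $\ell_{D_t}(y)\le\kappa(y_0-y)^+\le\Phi(y)$, so $\Phi_t=\ell_{D_t}$. Otherwise, the sensitivity of $\Phi$ is at most $(2+\bar U)K^2D_t^2/\kappa^2$. This proves the first claim.

For (14), write $D=D_t$, $D'=D_{t+1}$ and $\lambda=\lambda_t$. Then $\beta D'=D-\lambda$ and $D\le\bar U$. If $D\ge D_\star$, then $\ell_D(y)\ge3(y_0-y)^+\ge\Phi(y)$, and (14) follows from (13).

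Suppose that $D<D_\star$. For $r=\beta+\varepsilon p>0$,

$$
r^2\big(\zeta(D')-p/r\big)=r\big(1-\varepsilon\zeta(D')\big)\big(\zeta(\beta D')-p\big).
$$

When $p\le\zeta(\beta D')$, we have $r(1-\varepsilon\zeta(D'))\le\beta$. Hence $\mathcal T\ell_{D'}\le\ell_{\beta D'}$. Since $\zeta(D-\lambda)+\lambda\le\zeta(D)$,

$$
(\mathcal T\ell_{D'})(y-\lambda)\le K(D-\lambda)(\zeta(D)-y)^+ .
$$

Also, $\zeta(D)\ge D\ge\lambda$ gives $\lambda^2/2-\lambda y\le\lambda(\zeta(D)-y)^+-\lambda D/2$. Adding these inequalities and using $K\ge1$, we obtain

$$
\lambda^2/2-\lambda y+(\mathcal T\ell_{D'})(y-\lambda)\le\ell_D(y)-\lambda D/2 .
$$

Because $\mathcal T\Phi_{t+1}\le\min\{\mathcal T\Phi,\mathcal T\ell_{D'}\}$, this inequality and (13) together imply (14). ∎

### A.4 Proof of Theorem 1(i)

Summing the first inequality in (11) gives

$$
\sum_t\lambda_tP_t\le\Delta+\frac L2\sum_t\lambda_t^2R_t. \tag{15}
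$$

Combining this with (12) for $\mu_t=\lambda_t$ yields

$$
\sum_t\bar\lambda_tG_t\le\Delta+L\sum_tk_tR_t,\qquad k_t:=\tfrac12(D_t^2-\beta^2D_{t+1}^2)\le\lambda_tD_t. \tag{16}
$$

Multiplying the losses by a positive constant and dividing the learning rates by it leaves the iterates and the claim unchanged. Put $\delta=1-\sqrt\vartheta$, and normalize so that $L=1-\delta$. Then $\lambda_{\max}\le(1-\delta)\Lambda_\beta$.

Apply (11), Lemma 1 and Lemma 4, noting that $L\le1$ and that $\mathcal T\Phi_{t+1}$ is nonincreasing. We obtain

$$
\mathcal L_{t+1}\le\mathcal L_t-\frac\kappa{\bar U}\lambda_tD_tR_t+M\bar\lambda_{t+1}^2s_{t+1},\qquad\mathcal L_0\le f(\theta_0)+M\bar\lambda_0^2s_0 .
$$

Since $D_T=0$, we have $\bar\lambda_T=0$ and $\mathcal L_T=\mathbb Ef(\theta_T)\ge f^\star$. Summing over $t$ and substituting in (16) gives

$$
\sum_t\bar\lambda_tG_t\le\Delta+\frac{\bar U}\kappa\Big(\Delta+ML\sum_t\bar\lambda_t^2s_t\Big).
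$$

Finally, $\sum_t(\lambda_t-\bar\lambda_t)=\sum_t\beta^{t+1}\lambda_t\le\lambda_{\max}/\varepsilon$, and $G_0\le2L\Delta$. Therefore

$$
\Big(\min_{t<T}G_t\Big)\sum_t\lambda_t\le\sum_t\bar\lambda_tG_t+\frac{2L\lambda_{\max}}\varepsilon\Delta. \tag{17}
$$

This proves (6) with $C_\vartheta=1+2\bar U+\bar UM/\kappa$. The bounds on $1-y_0$ give $M=O(\delta^{-10})$ uniformly in $\beta$. We may therefore enlarge $C_\vartheta$ to a constant of order $\delta^{-13}$ that depends only on $\vartheta$.

Now suppose that $L\lambda_{\max}\le\varepsilon/4$, so that $Lk_t\le\lambda_t/4$. Splitting $m_t$ into its gradient part and its noise part gives

$$
R_t\le2\varepsilon\sum_{j\le t}\beta^{t-j}G_j+2\varepsilon^2\sum_{j\le t}\beta^{2(t-j)}s_j .
$$

Since $\sum_{t=j}^{T-1}\beta^{2(t-j)}k_t=D_j^2/2$, it follows that

$$L\sum_tk_tR_t\le\tfrac12\sum_t\bar\lambda_tG_t+L\sum_t\bar\lambda_t^2s_t .$$

Then (16) and (17) give the constant $5/2$. ∎

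### A.5 Proof of Theorem 1(ii)

Expanding the momentum update gives the identity that underlies the proof of Kondo and Iiduka:

$$
2\varepsilon P_t=R_t-\beta^2R_{t-1}+\varepsilon^2(G_t-s_t).
$$

The weights $w_t$ are nonincreasing, so $w_{t+1}\lambda_{t+1}\le cw_t\lambda_t$. Hence

$$
\sum_tw_t\lambda_tP_t\ge\frac{\Gamma_{\beta,c}}2\sum_tw_t\lambda_tR_t+\frac\varepsilon2\sum_tw_t\lambda_t(G_t-s_t). \tag{18}
$$

Put $\mu_t=(1-w_t)\lambda_t$. For $j\ge t$, we have $L\mu_j\le\varepsilon Hw_j/2\le\varepsilon Hw_t/2$, so $LD_{t+1}^\mu\le Hw_t/2$. Also $L\lambda_t\le w_t(L\lambda_{\max}+\varepsilon H/2)$. Consequently,

$$
\frac{L\lambda_t}2+\beta LD_{t+1}^\mu\le\frac{w_t}2\Big(L\lambda_{\max}+\frac{\varepsilon H}2+\beta H\Big)\le\frac{\Gamma_{\beta,c}}2w_t .
$$

Add (12) and (18), and compare with (15). The last display lets us discard all the terms in $R_t$, leaving

$$
\sum_t(2\varepsilon D_t^\mu+\varepsilon w_t\lambda_t)G_t\le2\Delta+\varepsilon\sum_tw_t\lambda_ts_t .
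$$

Since $\varepsilon\sum_tD_t^\mu=\sum_t(1-\beta^{t+1})\mu_t$, this proves (7). ∎

### A.6 Proof of Theorem 2

All the lower bounds follow from Theorem 1 with $\sigma=0$, Proposition 1, and the inclusion of the two classes of losses. It remains to construct counterexamples.

#### Part (a)

Let $L=1$ and $\Lambda_\beta<\lambda'<\lambda<2$. Let $u$ be the sequence (5) for $\lambda'$. At the larger value $\lambda$, it satisfies (8) strictly, and the sum of (9) is positive.

Set $r_{-1}=0$. For $t\ge0$, repeat the following block of length $2W+1$ periodically:

$$
(r_t,\lambda_t)=(1-\beta^{t+1},\nu)\quad(0\le t<W),\qquad(r_{W+j},\lambda_{W+j})=(u_j,\lambda)\quad(0\le j\le W).
$$

For large $W$ and then small $\nu>0$, we claim that

$$
p_{t+1}>p_t-\lambda_tr_t\ \text{ for all }t\ge0,\qquad\sum_{t\in\text{block}}\big(\tfrac12\lambda_t^2r_t^2-\lambda_tr_tp_t\big)>0\ \text{ for every block.} \tag{19}
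$$

Consider the first block.

- For $t<W$, the sequence $1-\beta^{t+1}$ satisfies (8) with equality at learning rate zero, and $r_W=1$ exceeds its continuation.
- At $t=W$, the inequality holds for large $W$ because $r_{W-1}\to1=u_{-1}$.
- For $W<t<2W$, it is inherited from $u$.
- At $t=2W$, it holds once $r_{2W+1}=\varepsilon>2u_W$.

The block sum tends to the positive sum for $u$ as $\nu\to0$ and then $W\to\infty$. In later blocks, the preceding value is $u_W>0$ in place of $0$, which helps both inequalities. This proves (19).

A small perturbation of the $2W+1$ values $r_t$ preserves (19) and makes every $p_t$ nonzero. The $p_t$ take finitely many values, so $\inf_t|p_t|>0$.

Let $\theta_0=0$ and $\theta_{t+1}=\theta_t+\lambda_tr_t$. Define a continuous function $f'$ with $f'(\theta_t)=-p_t$ as follows. It has slope $1$ on $[\theta_t,\theta_{t+1}-\iota]$, and is linear on $[\theta_{t+1}-\iota,\theta_{t+1}]$. On $(-\infty,0]$ it equals $-p_0<0$.

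By (19), all slopes of $f'$ are at most $1$, so the descent inequality holds. As $\iota\to0$, the increment $f(\theta_{t+1})-f(\theta_t)$ tends to $\lambda_t^2r_t^2/2-\lambda_tr_tp_t$. For small $\iota$, the loss therefore increases over each block. After the first block $f'$ is periodic, so $f$ is bounded below.

By induction, (1) produces these iterates, with $m_t=-r_t$. Their gradients stay bounded away from zero, so $\lambda$ is not safe.

#### Part (b)

First let $\beta<1/2$. Take $f=\theta^2/2$, $\theta_0=1$ and $\lambda_t=4/\varepsilon$. Then $\theta_{t+1}=-(3-\beta)\theta_t-\beta\theta_{t-1}$ with $\theta_{-1}=\theta_0$, so $|\theta_t|$ is nondecreasing. Hence $\Lambda^{\rm Lip}\le8\le64\Lambda_\beta$.

Now let $\beta\ge1/2$. Since $\Lambda^{\rm Lip}$ is nonincreasing in $c$, we may assume that $c\le\beta^{-2}$. All implied constants below are absolute. We prescribe a trajectory in $\mathbb R^2$ and then interpolate its gradients.

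**The trajectory.** Put

$$\gamma=\beta\sqrt c\le1,\qquad h=\sqrt{\varepsilon^2+1-\gamma},\qquad N=2\lceil2/h\rceil .$$

Let $h_j=h_0c^{j/2}$ for $0\le j<N$, normalized by $\sum_jh_j=\pi$. As $N\varepsilon=O(1)$, we have $h_j\asymp h$. Also $\sqrt c-1=O(h)$. Let $\omega_j=\sum_{i\le j}h_i$, with $\omega_{-1}=0$, and let $v_t=\min\{1,4(t+1)^2/N^2\}$.

For $t=kN+j$, set

$$
\lambda_t=\frac{h_j^2}\varepsilon,\qquad m_t=\varepsilon\Big((-1)^k\frac{\sin\omega_j}{h_j},\ -v_t\Big),\qquad n_t=1+\operatorname{dist}(t,N\mathbb Z).
$$

This schedule satisfies (2), and $\lambda_t=O(\varepsilon+\Gamma_{\beta,c})$.

Define $\theta_t=(x_t,z_t)$ by $\theta_{t+1}=\theta_t-\lambda_tm_t$, with $x_0=\frac12\sum_jh_j\sin\omega_j$ and $z_0=0$. Then $x_{t+N}=-x_t$. This is a trajectory of (1) provided that $\nabla f(\theta_t)$ equals

$$
g_t=\Big((-1)^k\frac{\sin\omega_j-\gamma\sin\omega_{j-1}}{h_j},\ -(v_t-\beta v_{t-1})\Big).
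$$

Note that $\|g_t\|\ge\varepsilon v_0>0$ for all $t$.

**An approximate potential.** Let $\mu=(1+\sqrt c)/2$ and $\bar\omega_j=(\omega_{j-1}+\omega_j)/2$. For $j\le N-2$, Taylor expansion at $\omega_j$ gives

$$\cos\bar\omega_{j+1}-\cos\bar\omega_j=\mu(x_{j+1}-x_j)+O(h^3).$$

We also have $x_{N-1}=-x_0$ and $\cos\bar\omega_0+\cos\bar\omega_{N-1}=O(h^2)$. Hence $\mu x_j=\cos\bar\omega_j+O(h^2)$ for all $j<N$. Since $1-\gamma\le h^2$ and $\sin\omega_{j-1}=O(hn_j)$, the first coordinate of $g_t$ is $\mu x_t+O(h^2n_t)$.

Let $Z=\sum_jh_j^2$. Both $Z$ and $z_N$ are of order $h$. Define a continuous function $V'$ that is zero on $(-\infty,0]$, linear on $[0,z_N]$, and equal to $-\varepsilon\cos(2\pi(z-z_N)/Z)$ for $z\ge z_N$. Then $V$ is bounded and $V'$ is $O(1)$-Lipschitz. Moreover, $V'(z_{kN})=-\varepsilon$ for $k\ge1$.

For $t\ge N/2$, the second coordinate of $g_t$ is $-\varepsilon=V'(z_t)+O(h^2n_t)$. For $t<N/2$, both that coordinate and $V'(z_t)$ are $O(h^2n_t)$. Thus $f_0(x,z)=\mu x^2/2+V(z)$ satisfies

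$$
\|e_t\|=O(h^2n_t),\qquad e_t:=g_t-\nabla f_0(\theta_t). \tag{20}
$$

**Separation.** We claim that $\|\theta_t-\theta_{t'}\|\gtrsim h^2n_t$ whenever $t'\ne t$. The coordinate $z$ is increasing, with increments of order $h^2$ whenever $v_t=1$. This proves the claim if $t\ge N-1$ and $n_t\le2$.

For every other $t=kN+j$, the steps of $x$ adjacent to $t$ have length of order $h^2n_t$. Since $x$ is monotone on the block $[kN,(k+1)N]$, the claim holds for $t'$ in that block. If $t'$ is outside the block, at least $n_t$ steps with $v=1$ lie between $t$ and $t'$. The claim then follows from the coordinate $z$.

**Interpolation.** By separation, there are disjoint balls centered at the $\theta_t$ with radii $a_t\asymp h^2n_t$. Fix a smooth function $\Xi$ supported in the unit ball with $\Xi(0)=1$. Set

$$
f(\theta)=f_0(\theta)+\sum_{t\ge0}\langle e_t,\theta-\theta_t\rangle\,\Xi\big((\theta-\theta_t)/a_t\big).
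$$

The sum is locally finite and bounded. By (20), its Hessian is $O(1)$. So $f$ is bounded below, has an $O(1)$-Lipschitz gradient, and satisfies $\nabla f(\theta_t)=g_t$. Therefore $\Lambda^{\rm Lip}(\beta,c)=O(\varepsilon+\Gamma_{\beta,c})$. Since $\varepsilon<4\Lambda_\beta$, part (b) follows.

#### Part (c)

It suffices to treat finite $c>1$. Fix $U>U_\star$. Consider the periodic schedule that first takes the values $U\varepsilon c^{-j}$ for $j=\lceil W/\varepsilon\rceil,\dots,1$, and then stays at $U\varepsilon$ for $\lceil\tau_U/\varepsilon\rceil$ steps. It satisfies (2).

On $f=a\theta^2/2$, each step acts on $(\theta_t,m_{t-1})$ by a matrix of determinant $\beta$. First take $a=1$ and let $\varepsilon\to0$. The learning rates in the first phase sum to at most $U\varepsilon/(c-1)\to0$. That phase therefore converges to the map

$$(\theta,m)\mapsto\big(\theta,\ \theta+e^{-W}(m-\theta)\big).$$

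The second phase converges to the time-$\tau_U$ flow of the linear system in (10), with $(p,r)=(\theta,m)$. As $W\to\infty$, the composition tends to

$$\operatorname{diag}\big(-\sqrt Ue^{-\tau_U/2},\,0\big),$$

whose first entry has modulus greater than $1$.

Fix a large $W$. For all small $\varepsilon$, and all $a\le1$ close enough to $1$, the period matrix has one real eigenvalue of modulus greater than $1$ and one of modulus less than $1$. The initial state $(1,0)$ has a nonzero expanding component.

It remains to keep the iterates away from zero. At a given position in the period, the expanding direction can have zero first coordinate only if the upper right entry of the cyclically shifted period matrix vanishes. That entry is a polynomial in $a$ and is negative at $a=0$. Excluding finitely many values of $a$ therefore ensures that $|\theta_t|\to\infty$.

Each $\theta_t$ is also a polynomial in $a$, equal to $1$ at $a=0$. Excluding countably many more values ensures that $\theta_t\ne0$ for all $t$. Then $\inf_t|f'(\theta_t)|>0$, so $\Lambda^{\rm Lip}(\beta,c)\le U\varepsilon$ for all small $\varepsilon$. Letting $U\downarrow U_\star$ completes the proof. ∎
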